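\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\Ord}{\operatorname{Order}}
\newcommand{\Numb}{\operatorname{Numb}}
\newcommand{\LF}{\operatorname{LF}}

\begin{document}
\title{A Short Proof of the Finite-Population Geiringer-like Theorem for Recombination Over Arbitrary Set Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Geiringer-like theorem of Mitavskiy and He gives the limiting frequency of a schema when a population of Monte-Carlo rollouts is repeatedly recombined at similar states, similarity being specified by an arbitrary set cover. Its proof depends on an earlier theorem for partitions, and both arguments use tail bounds on rollout heights and lumping estimates for auxiliary Markov chains. We prove the theorem from the definitions with a single switching lemma. The same argument covers partitions and general covers, gives the exact formula for homologous populations, and bounds the error by $2n/(mb)$ for a schema with $n$ states and a population of $b$ rollouts inflated by a factor of $m$.
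\end{abstract}

\section{Introduction}
Monte-Carlo tree search evaluates an action by averaging the payoffs of simulated plays, called rollouts. When two rollouts visit similar states, one can splice them there and obtain new rollouts without further simulation. Results describing the long-run effect of such recombination are named after Geiringer's theorem in population genetics \cite{Geiringer}. Mitavskiy, Rowe and Cannings \cite[theorem 40]{MRC} proved one for rollouts when similarity is an equivalence relation. Mitavskiy and He \cite[theorem 3.4]{MH} extended it to similarity defined by any set cover of the state space. Their proof, the only one we know of, takes the theorem of \cite{MRC} as an input and then runs the method of that paper a second time. Here we give a direct proof, which also yields an explicit error bound. The only outside result it uses is the ergodic theorem for finite Markov chains. A reader who knows \cite{MH} will find the statement in subsection~\ref{statementSect} and the whole of the new argument in subsection~\ref{proofSect}.

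\section{Mathematical Framework and Notation}
The model is that of \cite{MH}, in lighter notation.

\subsection{Set Covers and Their Classes}
\begin{defn}
Let $S$ be a finite set of \emph{states}, and let $\mathcal C$ be a family of nonempty subsets of $S$ with union $S$. Two states are \emph{similar} if some member of $\mathcal C$ contains both. The \emph{classes} are the equivalence classes of the transitive closure of similarity. For $O\in\mathcal C$, we write $\overline O$ for the class containing $O$.
\end{defn}

\begin{ex}\label{coverEx}
Cover $S=\{s_1,\dots,s_5\}$ by $U=\{s_1,s_2\}$, $V=\{s_2,s_3\}$ and $W=\{s_4,s_5\}$. The classes are $\overline U=\overline V=\{s_1,s_2,s_3\}$ and $\overline W=W$. The states $s_1$ and $s_3$ share a class but are not similar.
\end{ex}

\subsection{Populations and Recombination Operators}
\begin{defn}\label{popDef}
A \emph{rollout} is a word $(\alpha,s_1,\dots,s_l,f)$ made of an \emph{action} $\alpha$, states $s_1,\dots,s_l$ and a \emph{terminal label} $f$. The state $s_j$ is at \emph{height} $j$. A \emph{population} of size $b$ is a sequence of $b$ rollouts in which every state of $S$ occurs exactly once and no terminal label is repeated.\footnote{The assumption that every state of $S$ occurs is also part of the original theorem; see \cite[remark 3.6]{MH}.} It is \emph{homologous} if any two similar states are at the same height.
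\end{defn}

\begin{defn}\label{opDef}
For any two states $u,v$ we define two maps on populations. The \emph{swap} $\nu_{u,v}$ exchanges the symbols $u$ and $v$. The \emph{one-point crossover} $\chi_{u,v}$ does nothing if $u$ and $v$ lie in the same rollout. Otherwise it changes the two rollouts containing them by
\[
(\mathbf a,u,\mathbf b)\mapsto(\mathbf a,v,\mathbf d),\qquad
(\mathbf c,v,\mathbf d)\mapsto(\mathbf c,u,\mathbf b),
\]
where bold letters stand for words. Both maps are involutions, and both are the identity if $u=v$. We call them \emph{recombination operators} when $u$ and $v$ are similar.
\end{defn}

\begin{ex}\label{popEx}
With the cover of example~\ref{coverEx}, the population
$P=\bigl((\alpha,s_1,s_4,s_3,f_1),\,(\beta,s_2,s_5,f_2)\bigr)$
is not homologous, and
\begin{align*}
\chi_{s_2,s_3}(P)&=\bigl((\alpha,s_1,s_4,s_2,s_5,f_2),\,(\beta,s_3,f_1)\bigr),\\
\nu_{s_2,s_3}(P)&=\bigl((\alpha,s_1,s_4,s_2,f_1),\,(\beta,s_3,s_5,f_2)\bigr).
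\end{align*}
\end{ex}

\section{The Geiringer and Geiringer-like Theorems}
\subsection{The Main Idea}
Mitavskiy and Rowe \cite{MR} showed that, in the long run, bijective recombination makes all reachable populations equally likely. What remains is to find the chance that a rollout in a uniformly random reachable population begins in a prescribed way. To do so, one recombines a state $u$ of the rollout with a random state $v$ from the class of $u$. This move comes from \cite{MRC,MH}, where it drives an auxiliary Markov chain. It fails when $v$ lies elsewhere in the same rollout. The earlier proofs follow the first rollout and condition on its initial segment. They control the failures by Markov's inequality for its height, and then pass to ratios of stationary probabilities through a lumping estimate.

We follow a \emph{uniformly random} rollout and do not condition on its initial segment. Whatever the population, $v$ lies in exactly one rollout, so the move fails with probability at most the reciprocal of the population size. Where it does not fail, it is an involution and so preserves probability. This replaces the height bounds, the auxiliary chains and the lumping estimate. The passage from partitions to covers, made in \cite{MH} by comparing two sets of populations through projections, is replaced by one conjugation identity.

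Comparing two counts through a local modification is the switching method of combinatorics; see, for instance, \cite{FM}. The conjugation is the usual proof that the transpositions along the edges of a connected graph generate the symmetric group. The underlying principle, that invariance under rearrangements preserving transition counts leads to Markov chains, is familiar from Diaconis and Freedman \cite{DF}.

\subsection{The Finite Population Geiringer Theorem}
\begin{defn}\label{chainDef}
Let $\mu$ be a probability distribution on finite sequences of recombination operators that gives positive mass to the empty sequence and to each sequence of length one. Put $X_0=P$, and obtain $X_{s+1}$ from $X_s$ by applying a sequence drawn from $\mu$, independently at each step. We write $[P]$ for the finite set of populations reachable from $P$ by recombination operators.
\end{defn}

The next statement is the case of the theorem of \cite{MR} that we need.

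\begin{thm}\label{uniformThm}
Almost surely, for every $Q\in[P]$, the proportion of times $s<t$ with $X_s=Q$ tends to $1/|[P]|$ as $t\to\infty$.
\end{thm}
\begin{proof}
The operators are involutions and each has positive probability, so the chain is irreducible on $[P]$. Its transition matrix is an average of permutation matrices, so the uniform distribution is stationary. By the ergodic theorem \cite[section 1.10]{Norris}, the proportion of time that a finite irreducible chain spends at a point tends almost surely to the stationary probability of that point.
\end{proof}

\subsection{Schemata and Inflation}
\begin{defn}\label{schemaDef}
A \emph{pattern} is a word $(\alpha,A_1,\dots,A_n)$ or $(\alpha,A_1,\dots,A_n,f)$, where $\alpha$ is an action, $A_j\subseteq S$, and $f$ is a terminal label. A rollout \emph{fits} the first pattern if it starts with $\alpha,s_1,\dots,s_n$, where $s_j\in A_j$ for all $j$. It fits the second if, in addition, its next entry is $f$. A \emph{Holland--Poli schema} is a pattern whose sets all belong to $\mathcal C$. A schema without a terminal label is customarily written with a final $\#$.
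\end{defn}

\begin{defn}
For $m\ge1$, the \emph{inflation} $P_m$ of a population $P$ of size $b$ consists of $m$ copies of each rollout of $P$, and so has size $mb$. In the $j$th copy, each state or terminal label $y$ is renamed $(y,j)$. For $A\subseteq S$ put $\widehat A=A\times\{1,\dots,m\}$. Recombination of $P_m$ uses the cover $\{\widehat O: O\in\mathcal C\}$ of $\widehat S$, whose classes are the sets $\widehat K$ with $K$ a class of $\mathcal C$. When a rollout is matched against a pattern, the copy numbers $j$ are ignored.
\end{defn}

\subsection{The Statement of the Geiringer-like Theorem}\label{statementSect}
\begin{defn}
The \emph{type} of a state is its class. An action or a terminal label is its own type, and a copy has the type of its original. Let $\Ord(T\downarrow T',Q)$ count the places in a population $Q$ where an entry of type $T$ is directly followed by an entry of type $T'$. Given the initial population $P$, a class $K$ and a type $T$, put
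\[
w(K,T)=\frac{\Ord(K\downarrow T,P)}{|K|}\in[0,1].
\]
\end{defn}

Start the chain of definition~\ref{chainDef} at $P_m$. Let $\Phi(P_m,h,t)$ be the proportion of the $mbt$ rollouts of $X_0,\dots,X_{t-1}$ that fit the schema $h$.

\begin{thm}[The Geiringer-like theorem, with an error bound]\label{mainThm}
Let $P$ be a population of size $b$. Let $h=(\alpha,O_1,\dots,O_n,x)$ be a Holland--Poli schema, where $n\ge1$ and $x$ is $\#$ or a terminal label. Put
\begin{equation}\label{mainEq}
G(P,h)=\frac{\Ord(\alpha\downarrow\overline{O_1},P)}{b}\cdot
\prod_{q=1}^{n}\frac{|O_q|}{|\overline{O_q}|}\cdot
\prod_{q=2}^{n}w(\overline{O_{q-1}},\overline{O_q})\cdot\LF(P,h),
\end{equation}
where $\LF(P,h)=1$ if $x=\#$, and $\LF(P,h)=w(\overline{O_n},x)$ otherwise. For every $m\ge1$, the frequency $\Phi(P_m,h,t)$ converges almost surely to a constant as $t\to\infty$, and
\[
\Bigl|\lim_{t\to\infty}\Phi(P_m,h,t)-G(P,h)\Bigr|\le\frac{2n}{mb}.
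\]
In particular, $\lim_{m\to\infty}\lim_{t\to\infty}\Phi(P_m,h,t)=G(P,h)$. If $P$ is homologous, then $\lim_{t\to\infty}\Phi(P_m,h,t)=G(P,h)$ for every $m$.
\end{thm}

\begin{rem}
Equation~\eqref{mainEq} is the formula of \cite[theorem 3.4]{MH}, with $n=k-1$. That paper uses the totals $\Ord(T\downarrow,P)=\sum_{T'}\Ord(T\downarrow T',P)$. Every state and every occurrence of an action has one successor. Hence $\Ord(K\downarrow,P)=|K|$, and $\Ord(\alpha\downarrow,P)$ cancels against the number $\Numb(\alpha,P)$ of rollouts starting with $\alpha$. Since terminal labels are distinct, $w(\overline{O_n},f)$ is $0$ or $1/|\overline{O_n}|$, as it is there. The last product is printed in \cite{MH} as starting at $q=1$, where $O_0$ is undefined; the worked example following the theorem starts it at $q=2$, as we do.

The schemata $\#$, $(\alpha,\#)$ and $(\alpha,f)$, which mention no state, need no limit. By lemma~\ref{invLem} below, their frequencies are always $1$, $\Numb(\alpha,P)/b$ and $\Ord(\alpha\downarrow f,P)/b$.
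\end{rem}

\begin{ex}
For the population of example~\ref{popEx} and $h=(\beta,V,W,f_2)$, we get
$G(P,h)=\frac12\cdot\bigl(\frac23\cdot1\bigr)\cdot\frac23\cdot\frac12=\frac19$.
\end{ex}

\subsection{Deriving Theorem~\ref{mainThm}}\label{proofSect}
Fix $P$ and $m$, and put $\Omega=[P_m]$. We begin with two observations about the operators.

\begin{lem}\label{invLem}
Every $Q\in\Omega$ satisfies $\Ord(T\downarrow T',Q)=m\cdot\Ord(T\downarrow T',P)$ for all types $T,T'$. If $P$ is homologous, no rollout of $Q$ contains two states of the same class.
\end{lem}
\begin{proof}
The equality holds for $Q=P_m$. Similar states $u,v$ have the same type, so $\nu_{u,v}$ changes the type at no position. A nontrivial $\chi_{u,v}$ only replaces two adjacent pairs $(y,u),(z,v)$ by $(y,v),(z,u)$. Thus both operators preserve the counts. If $P$ is homologous, all states of a class have the same height in $P_m$, by transitivity. Recombination at two states of equal height changes the height of no state, so this remains true in $Q$.
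\end{proof}

\begin{lem}\label{conjLem}
If $u,v\in\widehat S$ lie in the same class, then $\chi_{u,v}$ and $\nu_{u,v}$ map $\Omega$ into itself.
\end{lem}
\begin{proof}
Use induction on the length of a shortest chain of similarities from $u$ to $v$. For similar states the claim holds by definition. Otherwise let $z$ precede $v$ on such a chain. Since $\nu_{z,v}$ just exchanges the names of $z$ and $v$,
\[
\theta_{u,v}=\nu_{z,v}\circ\theta_{u,z}\circ\nu_{z,v}\qquad\text{for }\theta\in\{\chi,\nu\},
\]
and each map on the right preserves $\Omega$.
\end{proof}

For a pattern $g$, let $p(g)$ be the probability that the $i$th rollout $Q_i$ of $Q$ fits $g$, where $(Q,i)$ is uniform on $\Omega\times\{1,\dots,mb\}$. Commas between patterns denote concatenation. Put $\varepsilon=0$ if $P$ is homologous, and $\varepsilon=1/(mb)$ otherwise.

\begin{lem}[Switching]\label{switchLem}
Let $K$ be a class, let $O\subseteq K$, and let $T$ be a class or a terminal label. For every pattern $(g,K,g')$, where $g'$ may be empty,
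\begin{align}
\bigl|p(g,K,T)-w(K,T)\,p(g,K)\bigr|&\le\varepsilon,\label{extendEq}\\
\Bigl|p(g,O,g')-\frac{|O|}{|K|}\,p(g,K,g')\Bigr|&\le\varepsilon.\label{refineEq}
\end{align}
\end{lem}
\begin{proof}
Choose $(Q,i,v)$ uniformly from $\Omega\times\{1,\dots,mb\}\times\widehat K$. Let $D$ be the event that $Q_i$ fits $(g,K)$. On $D$, let $u$ be the state of $Q_i$ matched with this last $K$. Let $E\subseteq D$ be the event that $v$ lies in $Q_i$ and $v\ne u$. Given $Q$ and $v$, exactly one index $i$ has $v$ in $Q_i$, so $\Pr(E)\le1/(mb)$. If $P$ is homologous, $E$ is empty by lemma~\ref{invLem}. In both cases $\Pr(E)\le\varepsilon$.

For $\theta\in\{\chi,\nu\}$, define on $D\setminus E$ the map
\[
J_\theta(Q,i,v)=\bigl(\theta_{u,v}(Q),\,i,\,u\bigr).
\]
The new population is in $\Omega$ by lemma~\ref{conjLem}. If $v=u$, the triple is fixed. Otherwise $v$ lies in another rollout. Then $\theta_{u,v}$ keeps the entries of $Q_i$ before $u$, puts $v$ in the place of $u$, and moves $u$ to the other rollout. The new triple is therefore in $D\setminus E$, with the roles of $u$ and $v$ reversed. So $J_\theta$ is an involution of $D\setminus E$. Consequently, if $A,B\subseteq D$ and $J_\theta$ maps $A\setminus E$ onto $B\setminus E$, then
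\begin{equation}\label{switchEq}
\Pr(B)-\Pr(A)=\Pr(B\cap E)-\Pr(A\cap E)\in[-\varepsilon,\varepsilon].
\end{equation}

Under $J_\chi$, the part of $Q_i$ from $u$ onward is replaced by $v$ and whatever followed $v$. So \eqref{switchEq} applies to
\[
A=\{Q_i\text{ fits }(g,K),\text{ and the entry after $v$ in $Q$ has type }T\},\qquad
B=\{Q_i\text{ fits }(g,K,T)\}.
\]
By lemma~\ref{invLem}, in every $Q$ exactly a fraction $w(K,T)$ of the states in $\widehat K$ are followed by type $T$. Hence $\Pr(A)=w(K,T)\,p(g,K)$, which gives \eqref{extendEq}.

Under $J_\nu$, the only change to $Q_i$ is that $v$ replaces $u$. So \eqref{switchEq} applies to
\[
A=\{Q_i\text{ fits }(g,K,g'),\text{ and }v\in\widehat O\},\qquad
B=\{Q_i\text{ fits }(g,O,g')\}.
\]
Here $\Pr(A)=(|O|/|K|)\,p(g,K,g')$, which gives \eqref{refineEq}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{mainThm}]
By theorem~\ref{uniformThm} applied to $P_m$, we have $\Phi(P_m,h,t)\to p(h)$ almost surely. By lemma~\ref{invLem},
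\[
p(\alpha,\overline{O_1})=\Ord(\alpha\downarrow\overline{O_1},P)/b.
\]
Starting from this pattern, use \eqref{extendEq} to append $\overline{O_2},\dots,\overline{O_n}$ in turn, and then $x$ if it is a terminal label. Next use \eqref{refineEq} to replace each $\overline{O_q}$ by $O_q$. We reach $h$ in at most $2n$ steps. Each step multiplies the probability by the corresponding factor of \eqref{mainEq} and adds an error of at most $\varepsilon$. The factors lie in $[0,1]$, so earlier errors do not grow. Therefore $|p(h)-G(P,h)|\le2n\varepsilon$, which proves all the assertions.
\end{proof}

We close with two supplements, on which the proof above does not depend.

\begin{ex}
The order $1/m$ of the error cannot be improved. Let $P$ consist of the single rollout $(\alpha,s_1,s_2,f)$, and take $\mathcal C=\{S\}$ and $h=(\alpha,S,f)$, so that $G(P,h)=1/2$. In the proof of \eqref{extendEq}, with $g=(\alpha)$, $K=S$ and $T=f$, we have $\Pr(A)=1/2$ and $B\cap E=\emptyset$. The event $A\cap E$ says that $Q_i$ has at least two states and that $v$ is the last of them. So \eqref{switchEq} reads $p(h)-\frac12=-(1-p(h))/(2m)$, and
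\[
p(h)=\frac12-\frac1{4m-2}.
\]
\end{ex}

\begin{rem}
Footnotes in \cite{MH} also allow the recombination distribution to vary with time, following \cite{MRC}. The dynamics enter our proof only through theorem~\ref{uniformThm}, which extends as follows. Suppose that step $s$ uses a distribution $\mu_s$ from a finite list of distributions as in definition~\ref{chainDef}. The schedule $(\mu_s)$ may be random, provided that, given the schedule, the steps are independent with these laws.

Condition on the schedule and put $L=|[P]|$. Any population of $[P]$ can be reached from any other in exactly $L$ steps, each a single operator or the identity. Hence there is a $\delta\in(0,1)$ such that every product of $L$ consecutive transition matrices has the form $\delta\Pi+(1-\delta)M$, where all entries of $\Pi$ are $1/L$ and $M$ is doubly stochastic. Every doubly stochastic $M$ satisfies $\Pi M=M\Pi=\Pi$. So all $d$-step transition probabilities are within $\rho_d=(1-\delta)^{\lfloor d/L\rfloor}$ of $1/L$.

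Fix $Q\in[P]$ and let $Y_s=\mathbf 1_{\{X_s=Q\}}-1/L$. Then $|\mathbb E(Y_sY_{s+d})|\le\rho_d$, so $t^{-1}\sum_{s<t}Y_s$ has second moment $O(1/t)$. These moments are summable over the perfect squares $t$, so the averages tend to $0$ almost surely along the squares. As $|Y_s|\le1$, they do so along all $t$. Thus theorems~\ref{uniformThm} and~\ref{mainThm} hold in this setting too.
\end{rem}

\section{Conclusions}
The Geiringer-like theorem for set covers follows from one involution, used with each of the two recombination operators. One-point crossover gives the transition factors, and the swap gives the factors $|O|/|\overline O|$. The only source of error is the event that a random state falls elsewhere in the rollout being examined. That event has probability at most $1/(mb)$, and it cannot occur in a homologous population. Taking the cover to be a partition recovers the theorem of \cite{MRC}, with the same error bound.

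\end{document}
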